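# A Short Proof of Convergence for Chambolle's Total Variation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that Chambolle's semi-implicit algorithm for discrete total variation minimization converges for every step size $0<\tau\le 1/8$. It uses no Lagrange multipliers, no subsequences and no separate argument for $\tau=1/8$. In the same range of step sizes, it also bounds the mean square error after $n$ iterations by $O(n^{-1/2})$, and by $O(1/n)$ if $\tau<1/8$.

**Keywords:** total variation, denoising, dual algorithm, duality gap, rate of convergence

## 1. Introduction

The denoising model of Rudin, Osher and Fatemi [12] can be solved by projecting the data onto a convex set. Chambolle [3] proposed a semi-implicit iteration for this projection and proved that it converges for step sizes $0<\tau\le1/8$. His proof shows that an energy decreases and analyses the case of equality, with an extra argument at the critical step size. It then extracts a convergent subsequence, repeats the analysis to see that the limit is a fixed point, and identifies this point through the Karush–Kuhn–Tucker conditions.

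In this note we replace the equality analysis and the limit argument by two direct estimates. The duality gap bounds the squared error, and each pixel's share of the gap forces an explicit decrease of the energy. As the energy is nonnegative, the error tends to zero. This proves the theorem of [3] in full (Section 3), and a rate of convergence follows as a by-product (Section 4).

We refer to [5] for an exposition of the algorithm and to [9, 11] for extensions. We are not aware of an earlier proof for this iteration that departs from the scheme of [3]. The projected gradient method of [4], analysed in [1, 6], is a different iteration. The ideas we borrow are credited at the end of Section 3.

## 2. Notations and Preliminary Remarks

We keep the setting of [3]. The spaces $X=\mathbb R^{N\times N}$ and $Y=X\times X$ carry their Euclidean scalar products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$. An element $p\in Y$ has a value $p_{i,j}\in\mathbb R^2$ at each pixel, and in $\mathbb R^2$ we write $x\cdot y$ and $|x|$. The gradient $\nabla:X\to Y$ is
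$$(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$
where the first component is replaced by $0$ if $i=N$, and the second if $j=N$. The divergence is $\operatorname{div}=-\nabla^*$, that is,
$$(\operatorname{div}p)_{i,j}=p^1_{i,j}-p^1_{i-1,j}+p^2_{i,j}-p^2_{i,j-1},$$
with the terms $p^1_{0,j},p^1_{N,j},p^2_{i,0},p^2_{i,N}$ omitted. Each of these sums has at most four terms, and each entry of $p$ occurs in at most two of them. The Cauchy–Schwarz inequality therefore gives
$$\|\operatorname{div}p\|^2\le 8\|p\|^2\qquad\text{for all }p\in Y. \tag{1}$$

We set
$$B=\{p\in Y:\ |p_{i,j}|\le1\text{ for all }i,j\},\qquad K=\{\operatorname{div}p:\ p\in B\}.$$
The set $K$ is closed and convex, so each $f\in X$ has a unique nearest point $v=\pi_K(f)$ in $K$. It satisfies
$$\langle v-f,\ k-v\rangle\ge0\qquad\text{for all }k\in K, \tag{2}$$
because $t\mapsto\|v+t(k-v)-f\|^2$ is minimal on $[0,1]$ at $t=0$.

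## 3. The Algorithm and Its Convergence

Let $g\in X$ and $\lambda>0$. The denoised image, which minimizes $\|u-g\|^2/(2\lambda)+\sum_{i,j}|(\nabla u)_{i,j}|$, is $g-\pi_{\lambda K}(g)$; see [3]. This fact motivates the algorithm but is not used below. With $f=g/\lambda$ and a step size $\tau>0$, the algorithm starts from $p^0=0$ and iterates
$$a^n=\nabla(\operatorname{div}p^n-f),\qquad p^{n+1}_{i,j}=\frac{p^n_{i,j}+\tau a^n_{i,j}}{1+\tau|a^n_{i,j}|}. \tag{3}$$

**Theorem 3.1** (Chambolle [3]). *If $0<\tau\le1/8$, then $\lambda\operatorname{div}p^n\to\pi_{\lambda K}(g)$ as $n\to\infty$.*

**Proof:** Write $v=\pi_K(f)=\operatorname{div}\bar p$ with $\bar p\in B$, so that $\pi_{\lambda K}(g)=\lambda v$. The triangle inequality in (3) shows by induction that $p^n\in B$. Hence the *gaps*
$$\gamma^n_{i,j}=|a^n_{i,j}|-a^n_{i,j}\cdot p^n_{i,j}$$
lie in $[0,2|a^n_{i,j}|]$. They bound the error, since by (2)
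$$\|\operatorname{div}p^n-v\|^2\le\langle\operatorname{div}p^n-f,\ \operatorname{div}p^n-v\rangle=\langle a^n,\bar p-p^n\rangle\le\sum_{i,j}\gamma^n_{i,j}. \tag{4}$$
It suffices to show that they tend to $0$.

Let $E_n=\|\operatorname{div}p^n-f\|^2$ and $d^n=p^{n+1}-p^n$. Expanding the square and using (1),
$$E_n-E_{n+1}=2\langle a^n,d^n\rangle-\|\operatorname{div}d^n\|^2\ge\sum_{i,j}\big(2a^n_{i,j}\cdot d^n_{i,j}-8|d^n_{i,j}|^2\big). \tag{5}$$
Consider one term of this sum and drop the indices. With $s=|a|+1/\tau$, the update (3) reads $sd=a-|a|p$. Since $|p|\le1$,
$$s\,a\cdot d=|a|\gamma,\qquad s^2|d|^2\le2|a|^2-2|a|\,a\cdot p=2|a|\gamma .$$
Using first $s-8\ge|a|$ and then $|a|\ge\gamma/2$, we obtain
$$2a\cdot d-8|d|^2\ \ge\ 2\gamma\,\frac{|a|}{s}\,\frac{s-8}{s}\ \ge\ 2\gamma\Big(\frac{|a|}{|a|+1/\tau}\Big)^2\ \ge\ 2\gamma\Big(\frac{\gamma}{\gamma+2/\tau}\Big)^2. \tag{6}$$
Thus $E_n$ is nonincreasing. Being nonnegative, it converges, so $E_n-E_{n+1}\to0$. By (5), the last expression in (6) tends to $0$ at every pixel. It is an increasing function of $\gamma\ge0$ that vanishes only at $0$, so $\gamma^n_{i,j}\to0$. □

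*Remark.* The step size is restricted only through the inequality $s-8\ge|a|$. The term $|a|$ comes from the denominator of (3) and remains when $\tau=1/8$, which is why the endpoint needs no special care.

*Remark.* The proof holds for any $p^0\in B$. It also holds for any other linear discrete gradient on a finite grid, in any dimension, with $\operatorname{div}=-\nabla^*$: if $\|\operatorname{div}p\|^2\le L\|p\|^2$ for all $p$, one replaces $8$ by $L$ and assumes $0<\tau\le1/L$. It does not explain the threshold $1/4$ observed experimentally in [3].

*Remark.* The bound (1) and the expansion (5) are taken from [3]. Controlling the error by the duality gap, as in (4), is standard; for this problem see [4, 13].

Where $a\ne0$, the update can be written
$$p\mapsto(1-\theta)p+\theta\,\frac{a}{|a|},\qquad\theta=\frac{|a|}{s}.$$
This is a Frank–Wolfe step [7] with a separate step length at each pixel. The $\gamma_{i,j}$ are the block gaps of [10], and bounding the decrease of the energy from below by such gaps is a known strategy, used in [2] for other step rules. Our bound on $|d|^2$ uses the curvature of the disc, an idea familiar from Frank–Wolfe methods on strongly convex sets [8]. The contribution of this note is to view (3) in this way and to derive (6). No result of these papers is needed in the proof.

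## 4. Rate of Convergence

The same estimates give an explicit error bound, which depends on the image only through its mean square. We do not claim that the exponents are optimal.

**Theorem 4.1.** *If $0<\tau\le1/8$ and $p^0=0$, then for every $n\ge1$*
$$\frac{\|\lambda\operatorname{div}p^n-\pi_{\lambda K}(g)\|^2}{N^2}\ \le\ \frac{4\lambda^2/\tau+\|g\|^2/N^2}{\max\{\sqrt{2n},\ (1-8\tau)n\}}.$$

**Proof:** Let $z^n=\operatorname{div}p^n-v$ and $\delta_n=(E_n-\|v-f\|^2)/(2N^2)$. We have
$$2N^2\delta_n=\|z^n\|^2+2\langle v-f,z^n\rangle=2\langle\operatorname{div}p^n-f,z^n\rangle-\|z^n\|^2 .$$
Applying (2) to the first expression and (4) to the second gives
$$\frac{\|z^n\|^2}{2N^2}\le\delta_n\le\frac1{N^2}\sum_{i,j}\gamma^n_{i,j}. \tag{7}$$
The sequence $(\delta_n)$ is nonincreasing. Fix $n\ge1$. If $\delta_n=0$ there is nothing to prove, so we assume $\delta_0\ge\dots\ge\delta_n>0$. Put $c=2/\tau$ and $M=c+\delta_0$.

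The function $\varphi(t)=t^3/(t+c)^2$ is increasing on $[0,\infty)$, and convex since $\varphi''(t)=6c^2t/(t+c)^4$. By (5), (6), Jensen's inequality and (7), for $k<n$,
$$\delta_k-\delta_{k+1}\ge\frac1{N^2}\sum_{i,j}\varphi(\gamma^k_{i,j})\ge\varphi(\delta_k)\ge\frac{\delta_k^3}{M^2}.$$
The convexity of $t\mapsto t^{-2}$ then gives
$$\delta_{k+1}^{-2}-\delta_k^{-2}\ge2\delta_k^{-3}(\delta_k-\delta_{k+1})\ge 2/M^2.$$
Summing over $k<n$, we find $\delta_n\le M/\sqrt{2n}$.

If $\tau<1/8$, we may instead use $(s-8)/s\ge1-8\tau$ after the first inequality of (6). This replaces $\varphi(t)$ by $(1-8\tau)t^2/(t+c)$, which is also increasing and convex. We get $\delta_k-\delta_{k+1}\ge(1-8\tau)\delta_k^2/M$, hence
$$\delta_{k+1}^{-1}-\delta_k^{-1}\ge\delta_k^{-2}(\delta_k-\delta_{k+1})\ge(1-8\tau)/M,$$
and so $\delta_n\le M/((1-8\tau)n)$.

Finally, $p^0=0$ gives $2\lambda^2M\le4\lambda^2/\tau+\|g\|^2/N^2$. The claim follows from the first inequality in (7), multiplied by $2\lambda^2$. □
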